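\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ass}{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ep}{\varepsilon}

\begin{document}
\title{Quantized consensus of moving agents without an error floor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies uncertain multi-agent systems that communicate through a fixed uniform quantizer of step $\sigma$. The usual analysis gives consensus up to an error of order $\sigma$. We show that motion of the group can remove this error, even on bounded trajectories. For agents with identical Lipschitz nominal dynamics that are incrementally passive under output feedback, on a strongly connected graph, we prove an exponential consensus estimate that contains no $\sigma$. It holds if each transmitted output moves fast compared with $\sigma$ outside a small fraction of the time. Imperfect thresholds or timing add an error proportional to the imperfection alone. For small $\sigma$, large adaptation gain and perfect links, this gives exact consensus on attractors along which no output stalls. Stabilizable single-input linear agents with perfect links either reach exact consensus or slow down to mean speed $O(\sigma)$, and a common sinusoidal dither removes the exception. Finally, consider any smooth diffusive protocol near a linearly stable synchronous limit cycle with nondegenerate turning points. With perfect links its error is $O(\sigma^2)$, and it is zero for all but a fraction $O(\sigma)$ of the quantizer offsets.
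\end{abstract}

\maketitle

\section{Introduction}

Networks of vehicles, robots and oscillators are coordinated by letting each agent compare its output with those of its neighbors. In practice the dynamics of the agents are partly unknown, and the outputs are exchanged with finite precision.

Mei, Ren and Song \cite{MRS} constructed adaptive controllers that bring linear agents with matched uncertainty to consensus, without a rate. Choi and Jang \cite{ChJ} added the concurrent learning of Chowdhary and Johnson \cite{CJ} and obtained exponential decay. When the states pass through a uniform quantizer of step $\sigma$, their estimate stops at an error of order $\sigma$.

Our purpose is to find out when this floor is really present. Two nearby agents at rest usually send the same symbol and cannot detect their difference. Two nearby agents in motion cross each threshold at slightly different times, and the lag measures their difference however small it is. The difficulty is that an oscillating output must turn around, and near a turning point this measurement becomes singular. We prove the following.
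\begin{enumerate}[(i)]
\item Suppose that the agents satisfy an incremental passivity condition and quantize their passive outputs. Under a condition on the speed of these outputs, the consensus error obeys an exponential estimate with no term in $\sigma$. The estimate is robust to disturbances and to imperfect links (Theorem \ref{thm-main}).
\item For small $\sigma$ and large adaptation gain, the speed condition holds on attractors along which no output stalls. For analytic single-input agents of this class, every attractor without an equilibrium qualifies (Theorem \ref{thm-att}).
\item For stabilizable linear agents with perfect links, a floor can persist only if a component of the mean output slows down to speed $O(\sigma)$ (Theorem \ref{thm-lin}). A common sinusoidal dither makes consensus exact for every step and every initial state (Theorem \ref{thm-dither}).
\item Passivity is not needed near a linearly stable synchronous limit cycle with nondegenerate turning points. With perfect links the error is $O(\sigma^2)$, and it vanishes unless a turning value lies within $O(\sigma^2)$ of a threshold (Theorem \ref{thm-gen}). The order $\sigma^2$ in this estimate is sharp.
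\end{enumerate}
The information is carried by switching times, so these are not statements about a finite bit rate. With a finite clock, our error bound is set by the accuracy of the timing instead of the spacing of the levels.

Many works treat static uniform quantizers. Ceragioli et al.\ \cite{CDF}, Frasca \cite{F} and Wei et al.\ \cite{WYSJ} proved practical consensus for single integrators, where the floor does occur. De Persis and Jayawardhana \cite{DJ} obtained practical synchronization of passive systems from quantized relative outputs. The exact results known to us use a different kind of link. Carli et al.\ \cite{CFFZ} and Li et al.\ \cite{LFXZ} rescale the quantizer dynamically, Aysal et al.\ \cite{ACR} round at random, and Cort\'es \cite{Co} uses the sign of exact relative measurements.

Several ideas used here have a history. Delchamps \cite{De} observed that a record of quantized measurements can determine a state far more accurately than one cell. Crossing times were used for observers by Sur and Paden \cite{SP}, for stabilization by Kofman and Braslavsky \cite{KB}, and for signal conversion by Cvetkovi\'c et al.\ \cite{CDL}. Mirollo and Strogatz \cite{MS} and Somers and Kopell \cite{SK} synchronized particular oscillator models through threshold events. Dither theory \cite{ZS,IJJV} approximates a discontinuous system by an averaged one, with an error that vanishes as the frequency tends to infinity, and shared random dither appears in decentralized optimization \cite{LD}. We average the \emph{difference} of two quantization errors, so that at finite speed the remainder is proportional to the consensus error itself.

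Section 2 sets up the problem and states the results for passive outputs, which are proved in Section 3. Section 4 treats general protocols. Section 5 gives examples, and Section 6 concludes.

\section{Preliminaries}

This section introduces the network, the agents and the links, and states the main results.

\subsection{Graph theory}

Consider a strongly connected directed graph on $\{1,\dots,n\}$, $n\ge2$, with weights $a_{ij}\ge0$. Agent $i$ hears agent $j$ when $a_{ij}>0$. For a family of vectors $z=(z_1,\dots,z_n)$, put $(\cL z)_i=\sum_j a_{ij}(z_i-z_j)$. Other matrices act on a family agent by agent.

There are numbers $\pi_i>0$ with sum $1$ such that the weights $c_{ij}=\pi_ia_{ij}$ are balanced: $\sum_jc_{ij}=\sum_jc_{ji}$. We write
\[
\bar z=\sum_i\pi_iz_i,\qquad \langle z,z'\rangle=\sum_i\pi_iz_i^Tz_i',\qquad \|z\|^2=\langle z,z\rangle .
\]
The family $\cL z$ has mean zero, and there is $\mu>0$ such that
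\begin{equation}\label{gap}
\langle z,\cL z\rangle=\tfrac12\sum_{i,j}c_{ij}|z_i-z_j|^2\ge\mu\|z\|^2\qquad\text{if }\bar z=0 .
\end{equation}

\subsection{Problem statement}

The agents are described by
\begin{equation}\label{agent}
\dot x_i=f(x_i)+B\big(u_i+\Phi_i(t,x_i)\theta_i\big),\qquad x_i\in\R^p,\quad u_i\in\R^\ell .
\end{equation}
Here $f$ is globally Lipschitz, $B$ has full column rank, $\Phi_i$ is bounded and continuous, and $\theta_i\in\R^m$ is unknown. The consensus error is $e_i=x_i-\bar x$. A solution \emph{reaches consensus exponentially} if $\|e(t)\|=O(e^{-ct})$ for some $c>0$.

\begin{ass}\label{ass1}
There are $P=P^T>0$, $\lambda_0>0$ and $\beta\ge0$ such that
\[
z^TP\big(f(x+z)-f(x)\big)\le-\lambda_0\,z^TPz+\beta|B^TPz|^2\qquad\text{for all }x,z\in\R^p .
\]
\end{ass}

This is incremental passivity under output feedback, a standard hypothesis in synchronization; compare \cite{SS}. For $f(x)=Ax$ it holds whenever $(A,B)$ is stabilizable, with $P$ given by
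\begin{equation}\label{are}
A^TP+PA-PBB^TP+I=0 .
\end{equation}

Take $P^{1/2}x$ as the new state, and substitute $u=(B^TPB)^{-1/2}Uu'$, where $U$ is any orthogonal matrix. After changing $\beta$ and $\Phi_i$ accordingly, we may and do assume that
\[
P=I,\qquad B^TB=I .
\]
We denote the columns of $B$ by $b_1,\dots,b_\ell$.

Each agent estimates its own parameter. With $\tilde\theta_i=\hat\theta_i-\theta_i$ and a gain $\gamma>0$, the update rule is
\begin{equation}\label{est}
\dot{\hat\theta}_i=-\gamma\big(\Phi_i^T\Phi_i+M_i(t)\big)\tilde\theta_i,\qquad
M_i(t)=S_i+\int_0^te^{-\tau}\Phi_i^T\Phi_i\,d\tau .
\end{equation}
The matrix $S_i\ge0$ is the sum of $\Phi_i^T\Phi_i$ over previously recorded data, and it may be zero. The rank condition of \cite{ChJ} reads $S_i>0$. As usual in concurrent learning, \eqref{est} is implemented from the agent's own state and its derivative, through $\Phi_i\theta_i=B^T(\dot x_i-f(x_i))-u_i$.

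\subsection{Quantized communication}

Let $q(y)=\sigma\lfloor y/\sigma+\frac12\rfloor$, and let $q^-$ be its left limit. The jump points of $q$ are called thresholds. Agent $i$ quantizes the output
\[
y_i=B^Tx_i+\rho(t),
\]
where $\rho$ is a smooth dither common to all agents. The main case is $\rho=0$. The agent broadcasts a symbol $v_i\in\R^\ell$, of which we require only that
\begin{equation}\label{symbol}
q^-(y_{ik}-\ep)\le v_{ik}\le q(y_{ik}+\ep),\qquad k=1,\dots,\ell .
\end{equation}
The links are \emph{perfect} if $\ep=0$. Then $v_i=q(y_i)$, with the jumps filled in. A positive $\ep$ allows sensor noise, hysteresis and mismatched thresholds of size $\ep$. It also allows sampling or delay during which an output changes by at most $\ep$, provided that an agent and its neighbors use the same symbol. From \eqref{symbol},
\begin{equation}\label{mono}
|v_{ik}-y_{ik}|\le\sigma/2+\ep,\qquad\qquad y_{ik}-y_{jk}>2\ep\ \Longrightarrow\ v_{ik}\ge v_{jk}.
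\end{equation}

Fix $\alpha>0$ with $\alpha\mu\ge\beta$, and apply the control
\begin{equation}\label{control}
u_i=-\alpha\sum_ja_{ij}(v_i-v_j)-\Phi_i(t,x_i)\hat\theta_i .
\end{equation}
In \cite{ChJ} the state is quantized and then multiplied by $B^TP$. Here the order is reversed, and Section 5 shows that the order matters. The closed loop is
\begin{equation}\label{loop}
\dot x_i=f(x_i)-\alpha B(\cL v)_i+d_i,\qquad d_i=-B\Phi_i\tilde\theta_i .
\end{equation}
A \emph{solution} is a locally absolutely continuous trajectory, together with a measurable $v$, that satisfies these relations almost everywhere. This includes all Krasovskii solutions, which exist for all $t\ge0$ by linear growth. The \emph{ideal network} is \eqref{loop} with $v=y$ and $d=0$.

We now say what it means for the group to move. If a scalar Lipschitz function $w$ has no zero on a compact interval $I$, set
\[
\eta(w,I)=\sigma\Big(\max_I\frac1{|w|}+\int_I\frac{|\dot w|}{w^2}\,dt\Big).
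\]
For a constant velocity $w$, this is the time needed to cross one cell. For an integer $N\ge0$, let $s$ solve $\dot s=f(s)$ with $s(N)=\bar x(N)$. The \emph{group velocity} on the window $[N,N+1]$ is $w=B^Tf(s)+\dot\rho$.

\medskip
\noindent\textbf{Condition 1} (with parameters $\delta$ and $J$)\textbf{.} The window can be divided into at most $J$ intervals, called slow and fast. The slow intervals have total length at most $\delta$. No component of $w$ vanishes on a fast interval, and
\[
\sum_{I\text{ fast}}\eta_I\le\delta,\qquad\text{where }\eta_I=\max_k\eta(w_k,I).
\]

In the next four theorems, Assumption \ref{ass1} is in force and $\lambda\in(0,\lambda_0)$ is fixed.

\begin{thm}\label{thm-main}
There are $\delta,C>0$, depending only on $f,B,\alpha,\beta,\lambda_0,\lambda$ and the graph, with the following property. If a solution satisfies Condition 1 with parameters $\delta,J$ on every window with $N\ge N_0$, then for $t\ge N_0$
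\begin{equation}\label{main}
\|e(t)\|\le Ce^{-\lambda(t-N_0)}\|e(N_0)\|+C\int_{N_0}^te^{-\lambda(t-\tau)}\|d(\tau)\|\,d\tau+CJ\ep .
\end{equation}
This holds for any locally integrable disturbance $d$. For the adaptive loop \eqref{est}, \eqref{loop} with $\ep=0$, such a solution reaches consensus exponentially. The rate is at least $\lambda$ if $\gamma S_i>\lambda I$ for all $i$.
\end{thm}

The remaining three theorems concern the adaptive loop, and they verify Condition 1.

\begin{thm}[Attractors]\label{thm-att}
Let $\rho=0$, and let $\mathcal A$ be a compact, invariant, asymptotically stable set of $\dot s=f(s)$. Assume one of the following.
\begin{enumerate}[(a)]
\item Along each trajectory in $\mathcal A$, every component of $B^Tf(s(t))$ is nonzero for almost all $t$.
\item $\ell=1$, $f$ is real analytic near $\mathcal A$, and $\mathcal A$ contains no equilibrium.
\end{enumerate}
Fix an initial state $x(0)$ from which the mean of the ideal network tends to $\mathcal A$. There are $r>0$, $N_0$ and $J$ such that, if
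\[
\sigma+\ep+\gamma^{-1/2}\|\tilde\theta(0)\|\le r,
\]
then every solution from $x(0)$ is bounded and satisfies \eqref{main}. If $\ep=0$, it reaches consensus exponentially.
\end{thm}

The attractor need not be periodic, and nothing is assumed about the position of the thresholds. Only finitely many cells are visited.

\begin{thm}[Linear agents]\label{thm-lin}
Let $f(x)=Ax$, $\rho=0$ and $\ep=0$.
\begin{enumerate}[(a)]
\item There is $C$ such that, for every $\sigma>0$, each solution either reaches consensus exponentially or satisfies
\[
\limsup_{t\to\infty}|b_k^T\dot{\bar x}(t)|\le C\sigma\qquad\text{for some }k.
\]
If $\ell=1$, the second alternative can be replaced by $\limsup|\dot{\bar x}(t)|\le C\sigma$.
\item Suppose that $e^{At}$ has no limit as $t\to\infty$, and that all $S_i>0$. For a suitable $U$, the following holds whenever $\bar x(0)$ lies outside a certain finite union of proper subspaces. If $\gamma$ is large and $\sigma$ is small, depending on $\bar x(0)$ and $\tilde\theta(0)$ but not on $e(0)$, then every solution reaches consensus exponentially.
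\item Suppose that $e^{At}$ has a nonzero limit. For any matrices $F,H$, any initial mean and all but countably many $\sigma$, the network
\[
\dot x_i=Ax_i-F\sum_ja_{ij}\big(q(Hx_i)-q(Hx_j)\big)
\]
has a Krasovskii solution with this initial mean that does not tend to consensus.
\end{enumerate}
\end{thm}

If $e^{At}\to0$, no communication is needed. Thus (b) and (c) cover all other matrices $A$. Single integrators fall under (c). Harmonic oscillators and double integrators fall under (b). The obstruction in (c) disappears if the motion is supplied by a dither. Let $\mathbf 1=(1,\dots,1)^T\in\R^\ell$.

\begin{thm}[Common dither]\label{thm-dither}\
\begin{enumerate}[(a)]
\item Let $f(x)=Ax$, and let $\omega>0$ be such that $\mathrm i\omega$ is not an eigenvalue of $A$. There are $K$ and $J$ such that, for every $\sigma>0$ and $\rho(t)=K\sigma\sin(\omega t)\mathbf 1$, every solution satisfies \eqref{main} with $N_0=0$.
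\item For general $f$, fix $\sigma>0$ and a compact set $\mathcal K\subset\R^p$. If $\rho(t)=\nu t\mathbf 1$ with $\nu$ large enough, every solution whose mean stays in $\mathcal K$ satisfies \eqref{main} with $N_0=0$ and $J=1$.
\end{enumerate}
In both cases these solutions reach consensus exponentially if $\ep=0$.
\end{thm}

Shifting all outputs by a multiple of $\sigma$ does not change $\cL v$. The ramp in (b) can therefore be implemented as a sawtooth of height $\sigma$ and finite frequency $\nu/\sigma$.

\section{Main Result}

In this section we prove Theorem \ref{thm-main} and then deduce the other three theorems. The letter $C$ denotes constants independent of $\sigma$, $\ep$, $\delta$, $J$ and the solution.

Since $\cL v$ has mean zero, $\dot{\bar x}=\sum_i\pi_if(x_i)+\bar d$. Hence
\begin{equation}\label{mean}
|\dot{\bar x}-f(\bar x)|\le C\|e\|+\|d\|,
\end{equation}
and
\begin{equation}\label{err}
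\dot e_i=f(\bar x+e_i)-f(\bar x)-\alpha B(\cL v)_i+d_i+\big(f(\bar x)-\dot{\bar x}\big).
\end{equation}
The last term is the same for all agents, so it is orthogonal to every family of mean zero. By Assumption \ref{ass1} and \eqref{gap},
\begin{equation}\label{diss}
\sum_i\pi_iz_i^T\big(f(\bar x+z_i)-f(\bar x)\big)-\alpha\langle B^Tz,\cL B^Tz\rangle\le-\lambda_0\|z\|^2\qquad\text{if }\bar z=0 .
\end{equation}
We have $\cL y=\cL B^Te$. Taking $z=e$ and bounding $v-y$ by \eqref{mono} gives the usual practical estimate
\begin{equation}\label{practical}
\|e(t)\|\le e^{-\lambda_0t}\|e(0)\|+C(\sigma+\ep)+\int_0^te^{-\lambda_0(t-\tau)}\|d\|\,d\tau .
\end{equation}

We first deal with the estimator. That the unexcited parameter directions are harmless is known; see Karafyllis et al.\ \cite{KaK} and Shen et al.\ \cite{SWWL}. We include the short proof.

\begin{lem}\label{lem-est}
Along every solution of the adaptive loop, $d$ decays exponentially and $\|d\|_{L^2(0,\infty)}\le(2\gamma)^{-1/2}\|\tilde\theta(0)\|$. If $S_i\ge\kappa I$ for all $i$, then $\|\tilde\theta(t)\|\le e^{-\gamma\kappa t}\|\tilde\theta(0)\|$.
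\end{lem}

\begin{proof}
Both bounds follow from
\[
\tfrac{d}{dt}|\tilde\theta_i|^2=-2\gamma|d_i|^2-2\gamma\,\tilde\theta_i^TM_i\tilde\theta_i .
\]
The kernels of $M_i(t)$ decrease, so they equal a fixed subspace $\mathcal N$ from some time $T$ on. By continuity, $\Phi_i(t,x_i(t))$ vanishes on $\mathcal N$ for all $t$. Let $\vartheta$ be the component of $\tilde\theta_i$ orthogonal to $\mathcal N$. Then $d_i=-B\Phi_i\vartheta$, and $\frac d{dt}|\vartheta|^2\le-2\gamma\,\vartheta^TM_i(T)\vartheta$ for $t\ge T$. Since $M_i(T)$ is positive definite on $\mathcal N^\perp$, the decay follows.
\end{proof}

The next lemma handles the fast intervals. Its point is that the bound $E$ has no additive term in $\sigma$.

\begin{lem}\label{lem-fast}
Let $I=[a,b]$ have length at most $1$, and let $w$ be a scalar Lipschitz function with no zero on $I$. Let $y_1,y_2$ be scalar absolutely continuous functions, with measurable symbols $v_1,v_2$ as in \eqref{symbol}. Put $Y=\max_I|y_1-y_2|$ and
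\[
E=\eta(w,I)\Big(Y+2\ep+\int_I\big(|\dot y_1-w|+|\dot y_2-w|\big)\,dt\Big)+2\ep .
\]
Then
\begin{equation}\label{cross}
\max_{t\in I}\Big|\int_a^t\big[(v_1-v_2)-(y_1-y_2)\big]\,d\tau\Big|\le E,\qquad
\int_I|v_1-v_2|\,dt\le Y+E .
\end{equation}
\end{lem}

\begin{proof}
We begin with the first inequality for $\ep=0$. The function $\Psi(y)=\int_0^y(q(\zeta)-\zeta)\,d\zeta$ is Lipschitz with constant $\sigma/2$. With $\Delta_i=v_i-y_i$, we have $\frac d{dt}\Psi(y_i)=\Delta_i\dot y_i$ almost everywhere. Off the thresholds this is the chain rule. On the set where $y_i$ is a threshold, both sides vanish almost everywhere. Therefore
\[
\Delta_1-\Delta_2=\frac1w\frac d{dt}\big(\Psi(y_1)-\Psi(y_2)\big)-\frac{\Delta_1(\dot y_1-w)-\Delta_2(\dot y_2-w)}{w}.
\]
Integrate over $[a,t]$, by parts in the first term. Since $|\Psi(y_1)-\Psi(y_2)|\le\sigma Y/2$ and $|\Delta_i|\le\sigma/2$, the result is at most $E$ in absolute value.

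For general $\ep$, we have $v_1-v_2\le q(y_1+\ep)-q^-(y_2-\ep)$. Apply the case just proved to $y_1+\ep$ and $y_2-\ep$. This bounds the integral from above by $E$. Exchanging the indices gives the lower bound.

Finally, $|v_1-v_2|\le q(y^++\ep)-q^-(y^--\ep)$, where $y^+=\max(y_1,y_2)$ and $y^-=\min(y_1,y_2)$. Almost everywhere, $(\dot y^+,\dot y^-)$ is a permutation of $(\dot y_1,\dot y_2)$. The first case, applied to $y^++\ep$ and $y^--\ep$, gives the second inequality.
\end{proof}

On the slow intervals we use only that the quantizer preserves order. When $\ep>0$, it may reverse the order of nearby outputs. We therefore measure the distance to a small polytope adapted to these reversals. A similar device was used by Dupuis and Ishii \cite{DI} for the Skorokhod problem.

\begin{lem}\label{lem-slow}
Every solution satisfies, for $0\le a\le t\le a+1$,
\[
\|e(t)\|\le e^{\beta(t-a)}\|e(a)\|+C\ep+C\int_a^t\|d\|\,d\tau .
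\]
\end{lem}

\begin{proof}
Put $c=\ep/\min_i\pi_i$ and
\[
\mathcal Z=\Big\{z:\ z_i=B\sum_j\pi_j\zeta_{ij},\quad \zeta_{ij}=-\zeta_{ji}\in[-c,c]^\ell\Big\}.
\]
This compact convex set contains $0$, and its elements have mean zero and norm at most $C\ep$. Let $z$ be the point of $\mathcal Z$ nearest to $e$, and put $g=e-z$ and $h=B^Tg$. Then $\bar g=0$ and $\|g\|\le\|e\|\le\|g\|+C\ep$. Half the squared distance to $\mathcal Z$ is $C^1$ with gradient $g$, so $\frac12\frac d{dt}\|g\|^2=\langle g,\dot e\rangle$ almost everywhere. We claim that
\begin{equation}\label{sign}
\langle h,\cL v\rangle\ge0 .
\end{equation}
It suffices to treat one component, whose index we omit.

The nearest point $z$ maximizes over $\mathcal Z$ the linear function $\langle g,\cdot\rangle$, whose value is $\sum_{i<j}\pi_i\pi_j(h_i-h_j)^T\zeta_{ij}$. Hence $\zeta_{ij}=c$ whenever $h_i>h_j$. Fix such a pair $i,j$. Every $l$ satisfies $h_i>h_l$ or $h_l>h_j$, and in both cases $\zeta_{il}\ge\zeta_{jl}$. For $l=i$ and $l=j$, the difference $\zeta_{il}-\zeta_{jl}$ equals $c$. Using $B^TB=I$, we get
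\[
y_i-y_j=h_i-h_j+\sum_l\pi_l(\zeta_{il}-\zeta_{jl})>c(\pi_i+\pi_j)\ge2\ep .
\]
By \eqref{mono}, $h_i>h_j$ therefore implies $v_i\ge v_j$.

The family $h$ is a constant plus a nonnegative combination of the indicators of its upper level sets. The constant contributes nothing to \eqref{sign}. For an upper level set $\mathcal S$, subtract a constant from $v$ so that $v\ge0$ on $\mathcal S$ and $v\le0$ off $\mathcal S$. As the weights are balanced,
\[
\sum_{i\in\mathcal S}\sum_jc_{ij}(v_i-v_j)=\sum_{i\in\mathcal S,\ j\notin\mathcal S}(c_{ji}v_i-c_{ij}v_j)\ge0 .
\]
This proves \eqref{sign}.

In \eqref{err} we may replace $f(\bar x+e_i)$ by $f(\bar x+g_i)$ at a cost of $C\ep$. Assumption \ref{ass1} and \eqref{sign} then give
\[
\tfrac12\tfrac d{dt}\|g\|^2\le\beta\|g\|^2+\|g\|\,(C\ep+\|d\|),
\]
and Gronwall's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main}]
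Fix a window that satisfies Condition 1 with $\delta\le1$, and set
\[
Z=\|e(N)\|+\ep+\int_N^{N+1}\|d\|\,dt .
\]
Lemma \ref{lem-slow} gives $\|e\|\le CZ$ on the window. By \eqref{mean} and Gronwall's inequality, $|x_i-s|\le CZ$ there as well. Moreover,
\[
\dot y_i-w=B^T\big(f(x_i)-f(s)\big)-\alpha(\cL v)_i+B^Td_i .
\]

Let $I=[a,b]$ be a fast interval, and let $V=\max_{i,j,k}\int_I|v_{ik}-v_{jk}|\,dt$, which is finite. Then $\int_I|\dot y_i-w|\,dt\le C(Z+V)$. The second inequality of \eqref{cross} gives
\[
V\le CZ+C\eta_I(Z+V).
\]
Since $\eta_I\le\delta$, we obtain $V\le CZ$ when $\delta$ is small. The first inequality of \eqref{cross} now shows that $\Gamma(t)=\int_a^t\cL(v-y)\,d\tau$ satisfies
\[
\|\Gamma(t)\|\le C(\eta_IZ+\ep)\qquad\text{on }I .
\]

The corrected error $\hat e=e+\alpha B\Gamma$ has mean zero. Its derivative is the right-hand side of \eqref{err} with $\cL v$ replaced by $\cL y=\cL B^Te$. Replacing $e$ by $\hat e$ in the first and third terms costs $C\|\Gamma\|$, so \eqref{diss} gives
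\[
\tfrac12\tfrac d{dt}\|\hat e\|^2\le-\lambda_0\|\hat e\|^2+\|\hat e\|\,(C\|\Gamma\|+\|d\|).
\]
As $\hat e(a)=e(a)$, it follows that
\begin{equation}\label{faststep}
\|e(b)\|\le e^{-\lambda_0(b-a)}\|e(a)\|+C(\eta_IZ+\ep)+\int_I\|d\|\,dt .
\end{equation}

Apply \eqref{faststep} on the fast intervals and Lemma \ref{lem-slow} on the slow ones, in order. Every partial product of the exponential factors is at most $e^\beta$. The full product is at most $e^{-\lambda_0+(\lambda_0+\beta)\delta}$. Therefore
\begin{equation}\label{window}
\|e(N+1)\|\le\big(e^{-\lambda_0+(\lambda_0+\beta)\delta}+C\delta\big)\|e(N)\|+CJ\ep+C\int_N^{N+1}\|d\|\,dt .
\end{equation}
Choose $\delta$ so that the first factor is at most $e^{-\lambda}$. Iterating, and using Lemma \ref{lem-slow} on the last incomplete window, we obtain \eqref{main}. The statements on the adaptive loop follow from Lemma \ref{lem-est}.
\end{proof}

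From now on $\delta$ is the constant of Theorem \ref{thm-main}. We check Condition 1 by compactness.

\begin{lem}\label{lem-comp}
Let $\mathcal W\subset C[0,1]$ be compact, and suppose that the zero set of each member has measure zero. There are $c>0$ and $J$, and for every $\Lambda$ a number $R$, with the following property. Condition 1 holds on a window if, for each $k$, we have $w_k(N+\cdot)=m_k\hat w_k$, where $m_k\ge R\sigma$ is a constant and $\hat w_k$ is $\Lambda$-Lipschitz and within distance $c$ of $\mathcal W$.
\end{lem}

\begin{proof}
There is $c>0$ such that $\{|\varphi|\le3c\}$ has measure at most $\delta/\ell$ for all $\varphi\in\mathcal W$. Otherwise, a uniform limit of counterexamples would vanish on a set of positive measure. By equicontinuity, we can divide $[0,1]$ into $J$ equal intervals on which every $\varphi\in\mathcal W$ oscillates by at most $c$.

Call an interval slow if $|\hat w_k|<c$ at one of its points for some $k$. A member of $\mathcal W$ nearest to $\hat w_k$ is then bounded by $3c$ on that interval. So the slow intervals have total length at most $\delta$. The others satisfy $\sum\eta_I\le(J/c+\Lambda/c^2)/R$, which is at most $\delta$ for large $R$.
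\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-att}]
We first show that (b) implies (a). If $B^Tf(s(t))$ vanishes on a set of positive measure, it vanishes identically by analyticity. The vector $z=f(s)$ solves $\dot z=Df(s)z$, so Assumption \ref{ass1} gives
\begin{equation}\label{vel}
\tfrac12\tfrac d{dt}|z|^2\le-\lambda_0|z|^2+\beta|B^Tz|^2 .
\end{equation}
Thus $f(s(t))\to0$, and the compact set $\mathcal A$ contains an equilibrium. This contradicts (b).

Assume (a). Apply Lemma \ref{lem-comp}, with $m_k=1$, to the compact family of functions $b_k^Tf(s(\cdot))$ with $s(0)\in\mathcal A$. By continuous dependence, there are $J$, $\sigma_0$ and $r_0>0$ such that Condition 1 holds whenever $\sigma\le\sigma_0$ and $\operatorname{dist}(\bar x(N),\mathcal A)\le2r_0$. It remains to keep the mean in this neighborhood.

Asymptotic stability of a compact set is uniform. So there are $r_1\in(0,r_0]$ and $T>0$ such that trajectories of $f$ starting within $r_1$ of $\mathcal A$ stay within $r_0$, and lie within $r_1/2$ at time $T$. Apply Gronwall's inequality on successive intervals of length $T$. This gives $r_2>0$ such that the conditions
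\begin{equation}\label{trap}
\operatorname{dist}(\bar x(N_0),\mathcal A)\le r_1,\qquad
\sup_{t\ge N_0}\int_t^{t+1}|\dot{\bar x}-f(\bar x)|\,d\tau\le r_2
\end{equation}
keep $\bar x(t)$ within $2r_0$ of $\mathcal A$ for all $t\ge N_0$.

By \eqref{mean}, \eqref{practical} and Lemma \ref{lem-est}, the supremum in \eqref{trap} is at most $Ce^{-\lambda_0N_0}\|e(0)\|+Cr$. Choose $N_0$ so that the first term is at most $r_2/2$ and the ideal mean lies within $r_1/2$ of $\mathcal A$ at time $N_0$. On $[0,N_0]$, the solution differs from the ideal one by $O(r)$, by \eqref{mono}, Lemma \ref{lem-est} and Gronwall's inequality. Hence \eqref{trap} holds for small $r$. The solution is then bounded by \eqref{practical}, and Theorem \ref{thm-main} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-lin}]
Let $\mathcal E$ be the real span of the entries of $e^{At}$. It is a finite-dimensional, shift-invariant space of analytic functions, and it contains each $w_k$. Apply Lemma \ref{lem-comp} to its unit sphere in $C[0,1]$. We obtain $R$ and $J$ such that Condition 1 holds whenever
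\begin{equation}\label{speed}
\max_{[N,N+1]}|w_k|\ge R\sigma\qquad\text{for all }k .
\end{equation}

(a) We have $\dot{\bar x}=A\bar x+\bar d$, and $\bar d$ decays exponentially. Let $\Pi$ be the spectral projection of $A$ for the closed right half-plane, and put
\begin{equation}\label{xi}
\xi=\bar x(0)+\int_0^\infty e^{-At}\Pi\bar d(t)\,dt .
\end{equation}
The integral converges because $e^{-At}\Pi$ grows at most polynomially. Variation of constants gives $\bar x(t)-e^{At}\xi\to0$. So, as $N\to\infty$, the component $w_k$ differs by $o(1)$ on its window from $\varphi_k(t)=b_k^TAe^{At}\xi$.

Set $m_k(\xi)=\limsup_{t\to\infty}|\varphi_k(t)|\in[0,\infty]$. There is $c_0>0$, depending only on $A$, such that
\[
\liminf_{N\to\infty}\max_{[N,N+1]}|\varphi_k|\ge c_0\,m_k(\xi).
\]
To see this, put the unit shift on $\mathcal E$ in Jordan form. An orbit either tends to infinity in norm, or is asymptotic to an orbit in the span of the eigenvectors with unimodular eigenvalues. On that span, the shift is an isometry for a suitable norm.

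If $c_0m_k(\xi)>R\sigma$ for all $k$, then \eqref{speed} holds for large $N$, and Theorem \ref{thm-main} applies. Otherwise $m_k(\xi)\le R\sigma/c_0$ for some $k$. This is the second alternative, since $\dot{\bar x}=Ae^{At}\xi+o(1)$. If $\ell=1$, then \eqref{vel} with $z=Ae^{At}\xi$ gives $\limsup|z|\le(\beta/\lambda_0)^{1/2}m_1(\xi)$.

(b) Suppose that $B^TAe^{At}\to0$. Then $Ae^{At}\to0$ by \eqref{vel}. This convergence is necessarily exponential, so $e^{At}$ has a limit, contrary to the hypothesis. Hence $B^TAe^{At}\xi_0\not\to0$ for some $\xi_0$. The vectors $\zeta\in\R^\ell$ with $\zeta^TB^TAe^{At}\xi_0\to0$ form a proper subspace. Choose an orthogonal $U$ with no column in it, and replace $B$ by $BU$.

Now each set $\mathcal N_k=\{m_k=0\}$ is a proper subspace of $\R^p$. The function $m_k$ is a seminorm on the subspace where it is finite, so $m_k(\xi)\ge c\operatorname{dist}(\xi,\mathcal N_k)$ for some $c>0$. Let $\bar x(0)\notin\bigcup_k\mathcal N_k$. By Lemma \ref{lem-est}, the integral in \eqref{xi} tends to $0$ as $\gamma\to\infty$, uniformly in $\sigma$ and in the solution. For large $\gamma$, the numbers $m_k(\xi)$ thus have a uniform positive lower bound. For small $\sigma$, the first alternative of (a) follows.

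(c) Let $e^{At}\to\Pi_0\ne0$. Then $A\Pi_0=0$, so there is $\zeta\ne0$ with $A\zeta=0$. Let $\xi$ be the prescribed mean. For all but countably many $\sigma$, no component of $H\Pi_0\xi$ is a threshold. Take small numbers $\kappa_i$, not all zero, with $\sum_i\pi_i\kappa_i=0$. For large $t$, the states $x_i(t)=e^{At}\xi+\kappa_i\zeta$ produce identical symbols. They therefore form a solution with constant nonzero error.

The Krasovskii inclusion is upper semicontinuous, with compact convex values and linear growth. Hence this solution extends backward to time $0$. Its mean solves $\dot{\bar x}=A\bar x$ throughout, so $\bar x(0)=\xi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-dither}]
(a) Each $w_k(N+\cdot)$ lies in $\mathcal E\oplus\operatorname{span}\{\cos\omega t,\sin\omega t\}$, and the sum is direct by the choice of $\omega$. Lemma \ref{lem-comp} gives the criterion \eqref{speed} for this larger space. The second component of $w_k$ has amplitude $K\sigma\omega$, and the projection onto it is bounded. Hence $\max_{[N,N+1]}|w_k|\ge cK\sigma$, with $c>0$ independent of $N$ and $\bar x(N)$. Take $K=R/c$.

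(b) For $s(N)\in\mathcal K$, the functions $b_k^Tf(s)$ and their Lipschitz constants on the window are bounded by some $\Lambda$. For $\nu>\Lambda$, the whole window satisfies
\[
\eta_I\le\sigma\big((\nu-\Lambda)^{-1}+\Lambda(\nu-\Lambda)^{-2}\big),
\]
which is at most $\delta$ for large $\nu$.
\end{proof}

\section{General protocol version}

In this section we drop Assumption \ref{ass1} and the particular form of the controller. Let $X$ collect the states of all agents and controllers, including any parameter errors, and consider
\begin{equation}\label{gen}
\dot X=F(X)+G(X)\,\cL v,\qquad y_i=H_iX+\rho .
\end{equation}
Here $F$ and $G$ are $C^2$, the $H_i$ are matrices, $\rho$ is a constant offset, and $v$ satisfies \eqref{symbol}. This form includes the control and update rule of \cite{ChJ} applied to smooth nonlinear agents with smooth regressors $\Phi_i(x_i)$. The ideal system is again obtained by setting $v=y$.

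\begin{ass}\label{ass2}
The ideal system has a nonconstant periodic solution $X^*$ on which all the $y_i$ equal a common output $y^*$. All its Floquet multipliers but one lie in the open unit disc. Each component of $y^*$ has only nondegenerate critical points.
\end{ass}

Let $D(t)$ be the distance from $X(t)$ to the orbit of $X^*$. Then $|y_i-y_j|\le CD$. The same holds for the states of the agents if they agree on the orbit.

\begin{thm}[General protocol version]\label{thm-gen}
Under Assumption \ref{ass2} there are $r,c,C_0>0$, independent of $\sigma,\ep,\rho$, such that for $\sigma,\ep,D(0)\le r$ every solution of \eqref{gen} satisfies
\begin{equation}\label{genest}
D(t)\le C_0\big(e^{-ct}D(0)+\ep+\sigma^2\big),\qquad t\ge0 .
\end{equation}
The term $\sigma^2$ can be deleted if all critical values of the components of $y^*$ are at distance at least $C_0\sigma^2$ from the thresholds. This holds for all but a fraction $O(\sigma)$ of the offsets $\rho$ modulo $\sigma$.
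\end{thm}

\begin{proof}
A periodic orbit with these multipliers is locally exponentially stable as a set \cite[Chapter IX]{H}. So there are $T,r_0>0$ such that ideal solutions with $D(0)\le r_0$ satisfy $D(T)\le D(0)/4$.

Take a solution of \eqref{gen} with $D(0)\le r_0$, and choose the phase of $X^*$ so that $|X(0)-X^*(0)|=D(0)$. If $r_0,\sigma,\ep$ are small, then \eqref{mono} and Gronwall's inequality keep $X$ within distance $1$ of $X^*$ on $[0,T]$. In particular $|\dot X|\le C$ there. Set
\[
Z=\max_{[0,T]}|X-X^*|+\ep,\qquad V=\max_{i,j,k}\int_0^T|v_{ik}-v_{jk}|\,dt,\qquad w=\dot y^* .
\]
Since $\dot X^*=F(X^*)$, we have $|y_i-y^*|\le CZ$ and $\int_0^T|\dot y_i-w|\,dt\le C(Z+V)$.

Let $K$ be a large constant, on which $C$ will not depend, and assume $\sigma\le K^{-2}$. Let $T_k$ be the set of times in $[0,T]$ at distance less than $K\sigma$ from a zero of $w_k$. Its measure is at most $CK\sigma\le C/K$. The zeros of $w_k$ are simple, so $|w_k(t)|$ is at least a constant times the distance from $t$ to them. The complement of $T_k$ therefore splits into at most $C$ intervals $I$ of length at most $1$, each with
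\begin{equation}\label{etaK}
\eta(w_k,I)\le C/K .
\end{equation}
On $T_k$ we use $|v_{ik}-v_{jk}|\le\sigma+CZ$ and obtain
\begin{equation}\label{turn}
\int_{T_k}\big(|v_{ik}-v_{jk}|+|y_{ik}-y_{jk}|\big)\,dt\le C(Z/K+b),\qquad b=K\sigma^2 .
\end{equation}

If the critical values are at distance at least $K^3\sigma^2$ from the thresholds, then \eqref{turn} holds with $b=0$. Indeed, if $Z\ge K^2\sigma^2$, then $K\sigma^2\le Z/K$. If $Z<K^2\sigma^2$, then at each time in $T_k$ all the numbers $y_{ik}\pm\ep$ lie within $CK^2\sigma^2<K^3\sigma^2$ of one critical value. The symbols then coincide.

We combine \eqref{turn} with Lemma \ref{lem-fast} and \eqref{etaK}. The second inequality of \eqref{cross} gives $V\le C(Z+b)+C(Z+V)/K$. Hence $V\le C(Z+b)$ for large $K$. The first inequality then shows that $\Gamma(t)=\int_0^t\cL(v-y)\,d\tau$ satisfies
\[
\max_{[0,T]}|\Gamma|\le C(Z/K+\ep+b).
\]

The solution $X$ satisfies the integral equation of the ideal system with the extra term $\int_0^tG(X)\dot\Gamma\,d\tau$. Since $|\dot X|\le C$, integration by parts bounds this term by $C\max|\Gamma|$. Let $X^0$ be the ideal solution with $X^0(0)=X(0)$. Gronwall's inequality gives, on $[0,T]$,
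\[
|X-X^0|\le C(Z/K+\ep+b),\qquad |X^0-X^*|\le CD(0).
\]
For large $K$, it follows that $Z\le C(D(0)+\ep+b)$ and
\[
D(T)\le\Big(\frac14+\frac CK\Big)D(0)+C(\ep+b)\le\frac12D(0)+C(\ep+b).
\]
Fix $K$. Choose $r\le\min(r_0,K^{-2})$ so small that $C(\ep+b)\le r_0/2$ and the earlier smallness requirements hold. The estimate can then be iterated, and the bound on $Z$ controls the intermediate times. Taking $C_0\ge K^3$ proves both forms of \eqref{genest}.

Finally, there are finitely many critical values. Each excludes a set of measure at most $2C_0\sigma^2$ from the values of one component of $\rho$ modulo $\sigma$.
\end{proof}

\section{Examples}

In this section we illustrate the theorems and show that their error terms are needed. The examples are analytic, and no numerical experiments are reported.

\subsection*{FitzHugh--Nagumo oscillators}
Let $B=(1,0)^T$ and
\[
f(\xi_1,\xi_2)=\big(\xi_1-\varphi(\xi_1)-\xi_2,\ \ \xi_1-\tfrac12\xi_2\big),
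\]
where $\varphi(\xi)=\xi^3/3$ on a large interval and is continued by its tangent lines. Assumption \ref{ass1} holds with $P=I$, $\lambda_0=1/2$ and $\beta=3/2$. The only equilibrium is the origin, which is repelling, and $|\xi|$ decreases outside a fixed disc. So there is an attractor as in Theorem \ref{thm-att}(b). Suppose that the ideal network settles on it. Then the uncertain network synchronizes exactly through a fine enough fixed quantizer on the voltage $\xi_1$, given perfect links and a large adaptation gain.

\subsection*{Harmonic oscillators}
With unit frequency, one input and known parameters, the group velocity is $w=a\cos(t+\phi)$. Declare slow the times within $\sqrt{\sigma/a}$ of a zero. For $\sigma<a$, Condition 1 holds with $J=3$ and with $C\sqrt{\sigma/a}$ in place of $\delta$. By \eqref{window}, when $\sigma/a$ is small, quantization over perfect links costs at most $O(\sqrt{\sigma/a})$ in the guaranteed rate and nothing in accuracy.

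\subsection*{The term $\ep$ is needed}
Take two single integrators with known parameters, the dither of Theorem \ref{thm-dither}(a), and $x_1-x_2=2\ep$. By \eqref{symbol}, both may send $q\big(\frac12(x_1+x_2)+\rho\big)$ at all times. Their distance then remains $2\ep$.

\subsection*{The term $\sigma^2$ is needed}
Let $A=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$, let $B$ be a unit vector, and let $P>0$ solve \eqref{are}. Here we keep the original coordinates. The vectors $B$ and $PB$ are not parallel. Otherwise a unit vector $\zeta\perp B$ would be an eigenvector of $P$, and testing \eqref{are} on $\zeta$ would give $1=0$. Rotations commute with $A$, so rotating $B$ also rotates $PB$. We may thus choose $B$ so that $h=-(BB^TP)_{11}>0$.

Consider two agents with the coupling of \cite{ChJ} and no uncertainty:
\[
\dot x_i=Ax_i+\kappa(1-|x_i|^2)x_i-\alpha BB^TP\big(q(x_i)-q(x_j)\big),\qquad\{i,j\}=\{1,2\},
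\]
where $\alpha\ge1/4$ and $\kappa\ge0$. The curve $s(t)=(\cos t,-\sin t)$ is a synchronous solution. By \eqref{are}, the matrix $A-2\alpha BB^TP$ is Hurwitz. Hence Assumption \ref{ass2} holds for small $\kappa>0$. For $\kappa=0$, the agents are harmonic oscillators.

Let $\sigma$ be small and such that $1$ is a threshold. Start from $x_{1,2}(0)=(1\pm\iota,0)$, where $0<\iota\le\sigma^2$. Until a threshold is met, $q(x_1)-q(x_2)=(\sigma,0)$. During this time,
\[
x_{1,2}(t)=\Big(\cos t\pm(\iota+\alpha h\sigma t)\big(1+O(t)\big),\ \ -\sin t+O(\iota+\sigma t)\Big).
\]
Put $c_1=\min(\alpha h,1/4)$, and let $t\le c_1\sigma$. Then $1-\cos t\le\alpha h\sigma t/2$. The first components stay in $(1,1+\sigma)$ and $(1-\sigma,1)$ respectively, and the second components stay in $(-\sigma/2,\sigma/2)$. So no threshold is met, and
\[
|x_1(c_1\sigma)-x_2(c_1\sigma)|\ge\alpha hc_1\sigma^2,
\]
however small $\iota$ is. Thus $\sigma^2$ cannot be replaced by $o(\sigma^2)$ in \eqref{genest}.

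The case $\kappa=0$ shows that consensus of harmonic oscillators can be Lyapunov unstable when the state is quantized before the gain is applied. With the control \eqref{control}, consensus along the same motion is exponentially stable for all small $\sigma$.

\section{Conclusion}

Under Assumption \ref{ass1} and Condition 1, a fixed uniform quantizer on the passive output leaves no error floor. The remaining error is bounded by the disturbances and by the imperfection of the links. For general protocols near a limit cycle satisfying Assumption \ref{ass2}, the step contributes an error only through turning points near a threshold, and this error is $O(\sigma^2)$. We have not treated switching graphs, links on which an agent and its neighbors use different symbols, or non-passive protocols on aperiodic attractors.

\end{document}
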